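# Trapped by the Trust Region: Sharp Limits on KL Rejection in the PRAXIS Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

PRAXIS controls objective drift by rejecting every Generator update that moves more than $\kappa_t$ in KL divergence, and its guarantees improve as $\kappa_t$ shrinks. We determine how far this can be taken for a softmax Generator with a batch-mean baseline and Gaussian exploration noise. With $n$ universes, step size $\eta$ and prior weight $0<\tau<n/(2\eta)$, a small radius $\kappa$ pins the Generator to its prior for $\kappa^{-\lceil n/(\eta\tau)\rceil/2+o(1)}$ steps, whatever the Learner and Archive do. Weaker priors therefore pin for longer. For two universes and radii $t^{-a}$, we find the critical exponents for convergence to the prior and for collapse onto either universe. Without a prior, almost sure convergence to the right universe has critical exponent $1/\max\{1/\omega,\,3-2\omega,\,3/2\}$, where $\omega$ is a signal-to-noise ratio.

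## 1 Introduction

Systems that choose their own training data often limit how quickly that choice may change. In PRAXIS [1], a Generator reweights training universes by a policy-gradient step, which is accepted only if the distribution moves by at most $\kappa_t$ in KL divergence. The Generator then contributes at most $M\sqrt{2\kappa_t}$ to the objective drift [1, Theorem 5.4], and the average drift enters the Learner's stationarity bound [1, Theorem 5.14]. Shrinking the radii looks like a free improvement of both results, since even $\kappa_t=t^{-2}$ permits an infinitely long path. The framework also expects the Generator to approximate ascent on a regularized objective, with a prior penalty preventing collapse [1, Section 4.4]. We show that these aims conflict. The theorems of [1] are unaffected, but small radii select a biased subset of the updates and create traps that the objective does not have.

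We prove three results: i). for any number of universes and any Learner and Archive, a sharp exponent for the time spent pinned to the prior, together with an occupation bound valid from any starting point; ii). for two universes, the critical schedules for pinning and for collapse; iii). without a prior, the critical schedule for convergence to the right universe, which identifies the best drift exponent that the radii can certify.

## 2 Preliminaries

There are $n\ge2$ universes, with uniform prior $\pi$. Logits lie in $H=\{\phi\in\mathbb R^n:\sum_i\phi_i=0\}$, and $q_\phi$ is their softmax. Write $q_t=q_{\phi_t}$. For $S\subseteq[n]$, let $H_S$ consist of the vectors of $H$ supported on $S$. Norms are Euclidean, and $\mathbb E_t$ conditions on the history before step $t$.

Constants $c,C>0$ may depend on the model parameters and on sets and exponents fixed in the argument. They never depend on time or on the radius. The notation $o(1)$ refers to $\kappa_t\to0$.

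## 3 Problem Formulation

At step $t\ge t_0\ge1$, the Generator draws $K\ge2$ universes $I_1,\dots,I_K$ independently from $q_t$ and receives rewards $R_k=\ell_k+\epsilon_k$. The losses $\ell_k\in[0,M]$ may depend arbitrarily on the history, the batch, and the updates of the Learner and Archive. The exploration noises $\epsilon_k$ are fresh independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. The baseline is the batch mean $\bar R$. The source leaves the baseline, noise law and prior unspecified, so these choices are ours.

Write $\eta$ and $\tau$ for the quantities $\eta_\phi$ and $1/\eta_2$ of [1]. Its proximal KL term has zero gradient at $\phi_t$, so its proposed step is
$$
\xi=D+b(\phi_t),\qquad D=\frac\eta K\sum_{k=1}^K(R_k-\bar R)\,\mathbf e_{I_k},\qquad b(\phi)_i=-\eta\tau\,q_\phi(i)(\phi_i-\bar\phi),
$$
where $\bar\phi=\sum_jq_\phi(j)\phi_j$. The test sets $\phi_{t+1}=\phi_t+\xi$ if $\mathrm{KL}(q_{\phi_t+\xi}\Vert q_t)\le\kappa_t$, and $\phi_{t+1}=\phi_t$ otherwise. We consider constant radii and the schedules $\kappa_t=t^{-a}$. Unless stated otherwise, $t_0=1$.

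If universe $i$ has constant loss $r_i$, the mean proposal is $\eta$ times the gradient of $(1-1/K)\langle q,r\rangle-\tau\,\mathrm{KL}(q\Vert\pi)$. For $\tau>0$, the Generator's target is therefore
$$q^*\propto\exp\big((1-1/K)\,r/\tau\big).$$

## 4 Solution Approach

Two effects drive the results.

First, call a batch *pure* if all its universes coincide, and *mixed* otherwise. A pure batch has $D=0$ and proposes only the penalty step. Close to the prior this step always passes the test, whereas a mixed batch passes with probability $O(\sqrt\kappa)$. Escape requires several rare acceptances in quick succession. Farther from the prior, the penalty step of a pure batch is rejected, unless the distribution has almost collapsed.

Second, a KL ball is asymmetric in logit coordinates. With two universes it extends farther toward the nearer vertex. This gives the accepted steps an outward drift of the same order as the reward signal.

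The proofs turn these observations into time-dependent supermartingales for the exact discrete process. They appear in Appendix B.

## 5 Theoretical Analysis of the Rejection Dynamics

### 5.1 Pinning to the prior

**Definition 5.1 (Pinning time).** For $\tau>0$, put $\nu=\eta\tau/n$, $N=\lceil1/\nu\rceil$ and $B=(N-1)/\nu$. Let $T_\pi$ be the first time at which $\mathrm{KL}(q_t\Vert\pi)>B\kappa_t$.

**Theorem 5.2 (Sharp pinning exponent).** Let $0<\nu<1/2$ and $q_{t_0}=\pi$. For every $\varepsilon\in(0,1)$ and every loss process,
$$\mathbb P(T_\pi\le T)\le C\sum_{t=t_0}^{T-1}\kappa_t^{(N-\varepsilon)/2}.$$
For a constant radius, $\mathbb E T_\pi=\kappa^{-N/2+o(1)}$. For $\kappa_t=t^{-a}$ with $a>2/N$, we have $\mathbb P(T_\pi=\infty)\to1$ as $t_0\to\infty$.

**Interpretation.** The trust region permits escape in about $N$ steps, but the test delays it for about $\kappa^{-N/2}$ steps. Halving the prior weight roughly doubles this exponent. Starting elsewhere does not help, as the next result shows.

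**Definition 5.3 (Regular distribution).** A distribution $q_\phi$ is *regular* if $\phi_i\ne\bar\phi$ for every $i$.

Almost every distribution is regular, and so is $q^*$ for almost every $r$.

**Theorem 5.4 (Occupation of regular distributions).** Let $0<\nu<1/2$, let $J$ be a compact set of regular distributions, and let the radius be a sufficiently small constant $\kappa$. The following hold for every starting point and loss process.

(a) If $K<n$, the Generator never enters $J$ from outside, and never moves if it starts in $J$.

(b) If $K\ge n$, then, with $C_n$ depending only on $n$,
$$\frac1T\sum_{t=1}^T\mathbb P(q_t\in J)\le C\kappa^{-C_n}\Big(\frac1T+\kappa^{N/2}\Big).$$

**Interpretation.** Take $J$ to be a neighborhood of the target. With $K<n$, the Generator cannot reach it. With $K\ge n$ and $\eta\tau<n/(2C_n)$, the long-run fraction of time spent there tends to zero with $\kappa$. Tracking thus imposes a positive lower limit on the radius, and hence on the drift bound obtained from it.

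### 5.2 Three traps under shrinking radii

From now on, $n=2$ and the losses are constant, with gap $\Delta=r_1-r_2>0$. We identify $q_t$ with the probability of universe 1, which the Generator should favor. Define
$$\omega=\frac{K\Delta}{2\eta\sigma^2}.$$

**Proposition 5.5 (No test, and rapidly shrinking radii).**

(a) Remove the test. If $\tau=0$, then $q_t\to1$ almost surely. If $\tau>0$ and $\eta\le1$, then $\limsup_T\frac1T\sum_{t\le T}\mathbb E(q_t-q^*)^2\le C\eta$, with $C$ independent of $\eta$.

(b) Keep the test, with $\kappa_t=t^{-a}$, $2/3<a\le2$ and $\tau\ge0$. Every nonempty open subinterval of $(0,1)$ has positive probability of containing $q_t$ for all large $t$.

The unfiltered update therefore works as intended, while exponents above $2/3$ let the Generator stall anywhere. It remains to consider $a\le2/3$.

**Theorem 5.6 (Critical schedules for pinning and collapse).** Let $0<\nu<1/2$ with $1/\nu\notin\mathbb Z$, and let $\kappa_t=t^{-a}$ with $0<a\le2/3$. Put
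$$p_0=2-\frac{2\omega}3,\qquad p_{1/2}=\frac{N+1}2,\qquad p_1=2+\frac{2\omega}3.$$
For each $j\in\{0,\frac12,1\}$ and every starting point,
$$\mathbb P(q_t\to j)>0\ \text{ if }ap_j>1,\qquad \mathbb P(q_t\to j)=0\ \text{ if }ap_j<1.$$
If $a<2/3$, then also $\frac1T\sum_{t\le T}\mathbb P(q_t\in J)\to0$ for every compact $J\subset(0,1)\setminus\{\frac12\}$.

**Interpretation.** For $a<2/3$, the Generator spends almost all its time near three points, none of which is $q^*$. The collapse exponents $p_0$ and $p_1$ do not involve the prior weight. In particular, collapse has positive probability for $1/2\le a\le2/3$ at every admissible weight.

### 5.3 The critical schedule without a prior

**Theorem 5.7 (Sharp threshold for convergence).** Let $\tau=0$, let $\kappa_t=t^{-a}$, and define
$$a^*=\frac1{\max\{1/\omega,\ 3-2\omega,\ 3/2\}}.$$
From every starting point:

(a) If $0<a<a^*$, then $q_t\to1$ almost surely.

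(b) If $a^*<a\le2/3$, then $q_t\to0$ with positive probability.

**Interpretation.** The radii $t^{-a}$ certify an average Generator drift of order $T^{-a/2}$. By Theorem 5.7 and Proposition 5.5(b), the supremum of these exponents over $a\le2$, subject to almost sure convergence to universe 1, is exactly $a^*/2$. It never exceeds $1/3$, and it tends to zero with the gap. No exponent $a\in(0,2]$ is safe for all instances.

On the failure event in (b), entropy, maximum probability and KL drift tend to $0$, $1$ and $0$. These are the Generator diagnostics reported in [1], so those diagnostics cannot establish that the right universe was selected.

## 6 Conclusion and Future Work

Shrinking the acceptance radius improves the PRAXIS drift bound at the cost of pinning, collapse or stalling. We found the pinning exponent for every number of universes, and the critical schedules for two.

The results concern a fixed step size and the choices made in Section 3. In particular, pinning uses the vanishing of $D$ on pure batches, which depends on the baseline. The constants can be large, and we make no claim about the 50-iteration experiments of [1]. The behavior exactly at the thresholds, and the collapse exponents for $n\ge3$, remain open.

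# Appendix

## A Related Work

**Softmax policy gradient.** The proposal is REINFORCE [2] with a baseline computed from the batch, as in [3]. Without a test, the one-sample algorithm converges almost surely to the best arm at every constant step size [4], although its regret depends on how the step size compares with the gap [5, 6]. The breakpoint $\omega=1/2$ in Theorem 5.7 reflects a similar dependence. Convergence to a wrong arm is known for natural gradients with poor baselines [7], and for the linear reward-inaction scheme with unsuitable step sizes [8]. Here the update is sound, and the failure comes from the acceptance test.

**Trust regions and clipping.** KL trust regions are standard in policy optimization [9], where steps are usually rescaled and backtracked. Our results concern outright rejection, as specified in [1]. Clipping is known to bias stochastic gradients [10]. We know of no earlier result giving pinning times or critical radius schedules for rejection.

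**Metastability.** Comparing the depth of a trap with a schedule follows Hajek's analysis of simulated annealing [11]. The supermartingale criteria below are standard [12], and the chain of balls in Section B.1 is a classical barrier argument for elliptic operators.

## B Theory Proofs

### B.1 Proofs for Section 5.1

Put $h=h_t=\sqrt{2n\kappa_t}$ and $u=u_t=\|\phi_t\|/h_t$. We use three facts.

**(F1)** For $\phi$ in a compact set, Pinsker's inequality makes accepted steps $O(h)$. Taylor expansion then places the acceptance set between the dilates, by $1\pm O(h)$, of the ellipsoid $\{y\in H:\operatorname{Var}_{q_\phi}(y)\le2\kappa\}$.

**(F2)** For bounded $u$, the acceptance set consequently lies between balls of radii $(1\pm O(h))h$. Also $\mathrm{KL}(q_\phi\Vert\pi)=(u^2+o(1))\kappa$ and $b(\phi)=-\nu\phi+O(\|\phi\|^2)$.

**(F3)** Condition on the history, batch and losses. If the batch has count vector $m$ with support $S$, then $D$ is Gaussian with bounded mean and covariance $(\eta\sigma/K)^2(\operatorname{diag}m-mm^\top/K)$. This is nondegenerate on $H_S$. The density and its gradient are uniformly bounded, and the density is uniformly positive on bounded sets.

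**Lemma B.1 (Staircase supermartingale).** Let $0<\nu<1/2$ and $\varepsilon\in(0,1)$. There are $\delta\in(0,1)$, $u_1\in(N-1,\sqrt B)$ and a Lipschitz function $\chi$ with slope at most $-c$ such that
$$\chi(\delta)\ge N-\varepsilon,\qquad\chi(3/2)>0,\qquad\chi(u_1)<0.$$
For small $\kappa_t$, the process $Y_t=h_t^{\chi(u_t)}$ satisfies
$$\mathbb E_tY_{t+1}\le Y_t\ \text{ if }\delta\le u_t\le u_1,\qquad \mathbb E_tY_{t+1}\le2h_t^{N-\varepsilon}\ \text{ if }u_t\le\delta.$$

*Proof.* Note that $N\ge3$ and $N-1<\sqrt B<1/\nu$. Let $\chi$ fall linearly by $\delta$ on $[0,\delta]$, by $1-3\delta$ on $[\delta,2\delta]$, and by $\delta$ on $[2\delta,1+\delta]$. Extend it by
$$\chi(u+1+\delta)=\chi(u)-(1-\delta).$$
Set $u_1=(N-1)(1+\delta)+2\delta$ and normalize $\chi(u_1)=-\delta$. Then $\chi(\delta)=N-(N+3)\delta$, and the requirements on $u_1$ and $\chi$ hold for small $\delta$.

Suppose $u\le u_1$. A batch is pure with probability at least $n^{1-K}$. Its step is accepted because $\nu u_1<1$, and it multiplies $u$ by $1-\nu+o(1)$. This never increases $Y$. If $u\ge\delta$, it multiplies $Y$ by at most $h^c$.

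By (F3), a mixed batch is accepted with probability $O(h)$. It then increases $u$ by at most $1+\delta$, so it multiplies $Y$ by at most $h^{-(1-\delta)}$. Replacing $h_t$ by $h_{t+1}$ multiplies $Y$ by $1+O(\log t/t)$ for a polynomial schedule, and by $1$ for a constant radius.

Thus $\mathbb E_tY_{t+1}\le(1-n^{1-K}\mathbf 1\{u\ge\delta\}+o(1))Y_t$, which gives both claims. ∎

Since $Y\ge1$ when $u>u_1$, optional stopping gives, conditionally on any history with $u_s\le\delta$ and $\kappa_s$ small,
$$\mathbb P(u_t>u_1\text{ for some }s<t\le T)\le3\sum_{t=s}^{T-1}h_t^{N-\varepsilon}.\tag{1}$$

*Proof of Theorem 5.2.* By (F2), $u_t\le u_1$ implies $\mathrm{KL}(q_t\Vert\pi)\le B\kappa_t$. Hence (1) proves the probability bound when $\kappa_{t_0}$ is small, and enlarging $C$ covers the other cases. This yields the claim for $a>2/N$ and the lower bound on $\mathbb ET_\pi$.

For the upper bound, fix a small $\varepsilon_1>0$. Before $T_\pi$ we have $u\le\sqrt B+o(1)$, so pure batches are accepted. A bounded run of them brings $u$ below $\varepsilon_1$.

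Now take $N$ batches with support $\{1,2\}$. For each, with probability at least $ch$, the step has component in $[(1-3\varepsilon_1)h,(1-2\varepsilon_1)h]$ along $(\mathbf e_1-\mathbf e_2)/\sqrt2$. The orthogonal component of $\phi$ stays below $(\varepsilon_1+o(1))h$, so that of each step is below $\varepsilon_1h$. All these steps are accepted. Since $N>\sqrt B$, they reach $T_\pi$ when $\varepsilon_1$ is small.

Exit therefore has probability at least $ch^N$ in each block of some fixed length, and $\mathbb ET_\pi\le C\kappa^{-N/2}$. ∎

*Proof of Theorem 5.4.* If universe $i$ is missing from the batch, then $\xi_i=b_i(\phi)$. By (F1), whenever
$$\min_i|b_i(\phi)|>Ch,\tag{2}$$
only batches containing every universe can be accepted. For small $\kappa$, (2) holds on a compact neighborhood of $J$. By Pinsker's inequality, any step into $J$ starts in that neighborhood. This proves (a).

For (b), we show that the Generator travels from $J$ to $\{u\le\delta\}$ with polynomial probability in polynomial time. Take $\varepsilon=1/2$ in Lemma B.1.

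**Step 1: Entering a ball.** Work in a compact set, at points satisfying (2). By (F3), the proposal density on the acceptance set is constant up to a factor $1+O(h)$, and is of order one. By (F1), the increment $\phi_{t+1}-\phi_t$ has conditional mean $O(h^{n+1})$ and third moment $O(h^{n+2})$. Its second-moment matrix $\Sigma$ has eigenvalues of order $h^{n+1}$. Near $\phi=0$, the condition number of $\Sigma$ is at most $2$.

Let $k$ be $n$ times a bound on this condition number, and let $f(\phi)=\|\phi-\phi^\circ\|^{-k}$. Then
$$\operatorname{tr}(\Sigma\nabla^2f)\ge k\|\phi-\phi^\circ\|^{-k-2}\big((k+2)\lambda_{\min}(\Sigma)-(n-1)\lambda_{\max}(\Sigma)\big).$$
On $s\le\|\phi-\phi^\circ\|\le4s$, the drift of $f$ is therefore at least $h^{n+1}s^{-k-2}(c-Cs-Ch/s)$. The bracket exceeds $c/2$ for $C'h\le s\le c'$.

Start within $2s$ of $\phi^\circ$, and stop on entering radius $s$ or leaving radius $4s$. Up to this time $f\le(s/2)^{-k}$. Optional stopping shows that the inner ball is entered with probability at least $4^{-k}-8^{-k}$, and that the expected stopping time is at most $Ch^{-n-1}$. By Markov's inequality, entry occurs within $Ch^{-n-1}$ steps with at least half that probability.

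**Step 2: A chain of balls.** The regular logits with a given sign pattern of $y_i=\phi_i-\bar\phi$ form an open connected set. Indeed, $\phi\mapsto y$ is a homeomorphism onto $\{y:\sum_iy_ie^{y_i}=0\}$. The negative coordinates are free. The numbers $y_ie^{y_i}$ for the positive coordinates then range over an open simplex, and they determine those coordinates.

For each pattern, let $\mathbf n\in H$ be the unit vector with those signs that is constant on each sign class. Then $\min_i|\mathbf n_i|\ge1/n$. Within distance $l/(4n)$ of $l\mathbf n$ we have $\bar\phi=O(l^2)$, so $|\phi_i-\bar\phi|\ge l/(2n)$ for small $l$. Thus, for $Ch\le l\le l_0$, condition (2) holds there, and Step 1 applies with $\phi^\circ=l\mathbf n$, $s=l/(16n)$ and $k=2n$.

By compactness and connectedness, boundedly many applications of Step 1 lead from any point of $J$ to one of the balls with $l=l_0$. Now repeatedly multiply $l$ by $1-1/(64n)$. Each ball lies in the double of the next. After at most $64n\log(1/h)$ applications we have $u\le\bar u$, for a constant $\bar u\ge1$.

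Altogether this takes $O(h^{-n-1}\log(1/h))$ steps and has probability at least $ch^{A_n}$, where $A_n$ depends only on $n$.

**Step 3: The last steps.** Suppose $\delta\le u\le\bar u$, and condition on the batch and losses. Write $\phi/h=y+y^\perp$, with $y\in H_S$ and $y^\perp\perp H_S$. Then $\xi/h=\zeta-\nu y^\perp+o(1)$, where $\zeta\in H_S$ has a density that is constant up to a bounded factor on the ball of radius $2$. For a pure batch, $\zeta=0$.

Up to $o(1)$, the test reads $\|\zeta\|^2\le\varrho:=1-\nu^2\|y^\perp\|^2$, and the new value of $u^2$ is
$$\|y+\zeta\|^2+(1-\nu)^2\|y^\perp\|^2.$$
Put $\varepsilon_1=1/(20\bar u)$ and $\varepsilon_2=\min\{\nu,\varepsilon_1/(4\bar u)\}$.

- If $\varrho\le\varepsilon_1^2$, every accepted step raises the first term by at most $1/4$ and lowers the second by at least $\nu\|y^\perp\|^2>1$.
- If $\varrho>\varepsilon_1^2$, every $\zeta$ within $\varepsilon_2\delta/2$ of $-\varepsilon_2y$ is accepted and lowers $u$ by at least $\varepsilon_2\delta/4$. These values carry a fixed fraction of the acceptance probability.

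In both cases an accepted step lowers $u$ by a constant with probability at least $c$. Batches containing every universe give an acceptance probability of at least $ch^{n-1}$. Hence $u\le\delta$ is reached within $Ch^{1-n}$ steps with probability at least $c$.

**Step 4: Counting visits.** Divide time into blocks of length $L=\lfloor h^{1-N}\rfloor$. Within a block, begin an attempt lasting $\lceil h^{-n-2}\rceil$ steps whenever $q_t\in J$ and no attempt is running.

An attempt reaches $u\le\delta$ with conditional probability at least $ch^{A_n}$. By (1), the Generator then avoids $J$ for $L$ steps with probability at least $1/2$, in which case the block has no further attempt. The expected time in $J$ per block is thus at most $Ch^{-A_n-n-2}$. There are at most $1+T/L$ blocks, which proves (b). ∎

### B.2 Proofs for Section 5.2

Let $x=\phi_1-\phi_2$ and $v(x)=q(1-q)$. Then $v\asymp e^{-|x|}$, $v'/v=-\tanh(x/2)$, $|v''|\le v$ and $|x|=\sqrt2\,hu$. A step $y$ in $x$ is accepted exactly when
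$$\mathsf K(x,y):=\int_0^ys\,v(x+s)\,ds\le\kappa.$$
The accepted steps form an interval $[y_-,y_+]$, whose endpoints may be infinite. The Hellinger bound on KL gives, for an accepted step from $q$ to $q'$,
$$|\sqrt{q'}-\sqrt q|\le\sqrt\kappa,\qquad|\sqrt{1-q'}-\sqrt{1-q}|\le\sqrt\kappa.\tag{3}$$

A pure batch proposes $b(x)=-4\nu v(x)x$. For $\nu<1$ this reduces $|x|$ without changing its sign. A batch with $0<k<K$ copies of universe 1 proposes a step with law
$$\mathcal N\big(\omega s_k^2+b(x),\,s_k^2\big),\qquad s_k^2=4\eta^2\sigma^2k(K-k)/K^3.$$
Let $\rho(x,y)$ be the sum of these densities with their binomial weights. For $|y|\le1$ we have $\rho\asymp v$, and its first two $y$-derivatives are $O(v)$. For each fixed $\gamma\in\mathbb R$,
$$\int e^{\gamma y}\rho(x,y)\,dy\le Cv(x).\tag{4}$$
Write $\mathcal Lf(x)=\mathbb E[f(x_{t+1})-f(x)\mid x_t=x]$, and let $\mathcal Mf$ be the contribution of mixed batches.

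**Lemma B.2 (Drift of accepted steps).** If $d=\sqrt{2\kappa/v(x)}$ is small enough, then
$$\mathcal Mf(x)=\tfrac13\rho(x,0)d^3\big[f''(x)+2\mu(x)f'(x)+O(d\,\|f\|)\big],$$
where $\mu(x)=\omega+\tanh(x/2)+O(|b(x)|)$ and $\|f\|$ bounds the first three derivatives of $f$ on $[x-2d,x+2d]$. The prefactor is of order $\kappa^{3/2}v^{-1/2}$.

*Proof.* We have $\mathsf K/v=y^2/2-\tanh(x/2)y^3/3+O(y^4)$. Hence
$$y_\pm=\pm d+\tfrac13\tanh(x/2)d^2+O(d^3).$$
The integrals of $y$ and $y^2$ over $[y_-,y_+]$ are $\frac23\tanh(x/2)d^3+O(d^4)$ and $\frac23d^3+O(d^4)$. Also, $\partial_y\log\rho(x,0)$ is a weighted average of the numbers $\omega+b(x)/s_k^2$. Expand $f(x+y)$ and $\rho(x,y)$ in $y$ and integrate. ∎

Fix $\Gamma>2\sup|\mu|$. By the *drift* of a sequence of functions $V_t$ we mean $\mathbb E_tV_{t+1}(x_{t+1})-V_t(x_t)$.

**Lemma B.3 (Trapping and escape).** Let $a\le2$, and let $U$ be an interval.

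(T) Suppose $V_t\ge0$ converges uniformly to a continuous $V$ with $\inf_UV<\inf_{U^c}V$. Suppose its drift on $U$ is, for large $t$, at most a summable nonnegative sequence. Then, with positive probability, $x_t\in U$ for all large $t$ and $V(x_t)$ converges.

(E) Suppose that, for large $t$, $V_t(x_t)$ is bounded below up to exit from $U$ and has drift at most $-c/t$ on $U$. Then almost surely $x_t\notin U$ infinitely often.

(L) If $a\le2/3$, then almost surely $x_t$ has no finite nonzero limit.

*Proof.* All steps with $|y|\le\sqrt{8\kappa_t}$ are accepted and have positive density, and $\sum_t\sqrt{\kappa_t}=\infty$. So each open interval contains $x_T$ with positive probability for all large $T$. Choose one on which $V$ is close to $\inf_UV$. Add the tail of the summable sequence to $V_t(x_t)$, and stop at exit from $U$. The maximal inequality and convergence theorem for nonnegative supermartingales give (T).

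For (E), optional stopping from any large time shows that $\sum_tt^{-1}\mathbb P(\text{no exit by }t)$ is finite.

On a compact interval avoiding $0$, pure steps are eventually rejected or zero. Lemma B.2 gives $\mathcal Le^{\Gamma x}\ge c\kappa_t^{3/2}\ge c/t$ there. So (L) follows from (E), applied to $-e^{\Gamma x}$. ∎

*Proof of Proposition 5.5.* (a) If $\tau=0$, mixed batches occur infinitely often. Their steps have conditional mean at least $c$ and bounded variance, so $x_t\to\infty$.

If $\tau>0$, the step $y$ has mean $-2\eta\tau v(x)(x-x^*)$, where $x^*$ is the logit of $q^*$. Also $\mathbb E[y^2e^{|y|}]\le C\eta^2v(x)$. For $f=\cosh(x-x^*)$, the product $vf$ is bounded, and so
$$\mathcal Lf\le-2\eta\tau\,v(x)\,(x-x^*)\sinh(x-x^*)+C\eta^2\le-c\eta(q-q^*)^2+C\eta^2.$$
These constants do not depend on $\eta\le1$. Sum over $t$.

(b) Shrink the interval so that, in logit coordinates, it is $U=(x^\circ-s,x^\circ+s)$ with closure avoiding $0$. On $U$, the function $\min\{(x-x^\circ)^2,s^2\}$ has drift at most $C\kappa_t^{3/2}$, which is summable. Apply (T). ∎

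*Proof of Theorem 5.6.*

**Step 1: Trapping at the prior.** Fix $R>0$, take $\varepsilon\le1/2$ in Lemma B.1, and set
$$V_t=\min\{1-e^{-\Gamma|x|},\ 1-e^{-\Gamma R},\ h_tY_t\}.$$
When $u\ge3/2$ and $|x|\le R$, accepted steps preserve the sign of $x$. Pure steps lower the first term, and Lemma B.2 shows that its drift is at most $-c\kappa_t^{3/2}$.

The third term has nonpositive drift for $\delta\le u\le u_1$. For large $t$ it is the minimum on $\delta\le u\le3/2$, because $\chi(3/2)>0$. For $u\ge u_1$ it is at least $h^{1-\delta-c(u-u_1)}\ge\Gamma|x|$, so it is no smaller than the first term.

At each state with $u\ge\delta$, bound $V_{t+1}$ by the term attaining the minimum at time $t$. For $u\le\delta$, use Lemma B.1. We obtain
$$\mathbb E_tV_{t+1}\le V_t-c\kappa_t^{3/2}\mathbf 1\{u_t\ge u_1,\ |x_t|\le R\}+C\kappa_t^{(N+1-\varepsilon)/2}.\tag{5}$$
If $ap_{1/2}>1$, the last term is summable for small $\varepsilon$. By (T), with positive probability $|x_t|$ converges to a finite limit. The steps then tend to zero, so $x_t$ converges, and its limit is $0$ by (L).

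For the occupation claim, choose $R$ to cover $J$ and sum (5) over $T\le t<2T$. Since $N\ge3$,
$$\sum_{T\le t<2T}\mathbb P(q_t\in J)\le C\kappa_T^{-3/2}+CT\kappa_T^{1/4}.$$
This is $o(T)$ when $a<2/3$.

**Step 2: Escape from the prior.** Suppose $ap_{1/2}<1$. Choose $u_2\in(1/\nu,N)$ and put
$$f_t(x)=\big(e^{\Gamma|x|}-e^{\Gamma\sqrt2u_2h_t}\big)_+.$$
This is nondecreasing in $t$. On $|x|\le1$, acceptance of a pure step forces $x=O(h)$, and then $\nu u\le1+o(1)$. Thus for $u\ge u_2$ only mixed steps occur, and $f_t$ has drift at least $c\kappa_t^{3/2}\ge c'h_t^{N+1}$.

For $u<u_2$ we have $f_t=0$, so the drift is nonnegative. Moreover, with probability at least $ch^N$, the next $N$ steps all move away from $0$ by nearly the largest accepted amount. Since $N>u_2$, they end with $f\ge ch$.

Stopped at exit from $[-1,1]$, the process $f_t(x_t)$ is therefore a bounded submartingale. It gains at least $c\kappa_t^{(N+1)/2}$ in expectation over each block of $N$ steps that starts before exit. These gains have a divergent sum, so exit occurs almost surely after every time.

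**Step 3: Trapping at a vertex.** Work on $U=\{\pm x>R\}$ with $R$ large. The upper sign corresponds to $j=1$ and the lower sign to $j=0$. Put $z=e^{\mp x}\asymp v$ and $\gamma_\pm=2\pm2\omega$, so that $p_j=(4+\gamma_\pm)/3$. For $f=z^\gamma$,
$$f''+2\mu f'=\gamma(\gamma\mp2\mu)f,\qquad \pm2\mu(x)\to\gamma_\pm\ \text{ as }x\to\pm\infty.\tag{6}$$

If $ap_j>1$, choose $0<\gamma<\gamma_\pm$ with $a(4+\gamma)/3>1$, and put $w=\kappa_t^{1/3}$. Take a smooth $\psi$ with $0\le\psi'\le1$, equal to $2$ on $(-\infty,1]$ and to the identity on $[3,\infty)$. Set
$$V_t=w^\gamma\exp\big(\gamma\,\psi(\log(z/w))\big).$$
This is nonincreasing in $t$ and converges uniformly to $z^\gamma$.

For $z\le w$, inequality (3) shows that accepted steps leave $V_t$ unchanged. For $z\ge w$, pure steps are rejected, because $\mathsf K(x,b)\ge cv^3x^2\ge c'R^2\kappa>\kappa$. By Lemma B.2 and (6), the drift is nonpositive for $z\ge e^4w$. For $w\le z\le e^4w$ it is at most
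$$C\kappa^{3/2}w^{\gamma-1/2}=C\kappa^{(4+\gamma)/3},$$
which is summable. By (T) and (L), $z_t\to0$ with positive probability.

**Step 4: Escape from a vertex.** If $ap_j<1$, choose $\gamma\ge1/2$ and $\beta\in(1/3,1)$ such that
$$\gamma>\gamma_\pm,\qquad a\big(3/2+\beta(\gamma-1/2)\big)\le1.$$
If $\gamma_\pm<1/2$, take $\gamma=1/2$. Otherwise take $(\gamma,\beta)$ close to $(\gamma_\pm,1/3)$. Set $V_t=1/(tz)-z^\gamma$. Pure steps can only lower it.

For $z\ge\kappa^\beta$, Lemma B.2 and (6) give
$$\mathcal Mz^\gamma\ge c\kappa^{3/2}z^{\gamma-1/2}\ge c/t,\qquad \mathcal Mz^{-1}\le C(\kappa/z)^{3/2}=o(1).$$
For $z\le\kappa^\beta$, the pure step is accepted, since $\mathsf K(x,b)\le Cv^3x^2=o(\kappa)$. It has probability at least $1/2$ and multiplies $z$ by $e^{|b|}$, where $|b|\asymp z|x|$. With (4), for large $t$,
$$\mathcal Lz^\gamma\ge z^{1+\gamma}(c|x|-C)\ge0,\qquad\mathcal Lz^{-1}\le C-c|x|\le-1.$$
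The drift of $V_t$ is thus at most $-c/t$ throughout $U$. Apply (E). ∎

### B.3 Proof for Section 5.3

*Proof of Theorem 5.7.* Now $b=0$, $\mathcal L=\mathcal M$ and $\mu=\omega+\tanh(x/2)$. Put $z=e^x$.

**Step 1: Two exact inequalities.** We can write $\rho(x,y)=e^{\omega y}g_x(y)$ with $g_x$ even. Hence
$$\int_{-s}^s(e^{-\alpha y}-1)\rho(x,y)\,dy=2\int_0^s\big(\cosh((\alpha-\omega)y)-\cosh(\omega y)\big)g_x(y)\,dy.$$
For $x\ge0$ and $s\ge0$ we have $v(x+s)\le v(x-s)$, so $y_+\ge|y_-|$. For $x\le0$ the reverse holds. Split the acceptance interval into its symmetric part and the remainder. This gives
$$\mathcal Lz^{-2\omega}\le0\qquad(x\ge0).\tag{7}$$
For fixed $\alpha>2\omega$ and $\Lambda\ge1$, it also gives
$$\mathcal Lz^{-\alpha}\ge c\,z^{1-\alpha}\mathbf 1\{z\le\Lambda\kappa\}\qquad(x\le0),\tag{8}$$
because $y_+\ge c$ when $z\le\Lambda\kappa$.

**Step 2: Trapping above the threshold.** Suppose $a^*<a\le2/3$. Then $\omega<3/4$, and either $a(3-2\omega)>1$ or $a>\omega$. For $0<\gamma<2-2\omega$, Lemma B.2 and (4) give $R$ and $\Lambda$ such that
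$$\mathcal Lz^\gamma\le Cz^{1+\gamma}\mathbf 1\{z\le\Lambda\kappa\}\qquad\text{on }U=\{x<-R\}.\tag{9}$$
If $a(3-2\omega)>1$, this bound is summable for $\gamma$ close to $2-2\omega$. Then (T) and (L) prove (b).

If $a>\omega$, choose $\gamma<2-2\omega$, $\alpha>2\omega$ and $0<\varepsilon<\gamma$ such that $a(\alpha+\gamma)>\alpha+\varepsilon$. Let $G_t=\min\{1,(tz)^{-\alpha}\}$. We claim that
$$\mathcal LG_t\ge-C/t+c\,t^{-\alpha}z^{1-\alpha}\mathbf 1\{1/t\le z\le\Lambda\kappa\}\qquad\text{on }U.$$
For $z<1/t$, this holds because a move has probability $O(z)$. For $z\ge1/t$, use $G_t(z')\ge(tz')^{-\alpha}-(tz')^{-\alpha-1}$ after an accepted mixed step. The first term is handled by (8). By (4), the second contributes at most $Cz(tz)^{-\alpha-1}\le C/t$.

Also $|G_{t+1}-G_t|\le\alpha/t$. For a small constant $c_0>0$, the drift of $t^{-\varepsilon}(1-c_0G_t)$ is therefore at most
$$-ct^{-1-\varepsilon}-ct^{-\alpha-\varepsilon}z^{1-\alpha}\mathbf 1\{1/t\le z\le\Lambda\kappa\}.$$
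For $z<1/t$, the first term absorbs (9), since $\varepsilon<\gamma$. For $1/t\le z\le\Lambda\kappa$, the second does, since $z^{\alpha+\gamma}=o(t^{-\alpha-\varepsilon})$. Applying (T) and (L) to $V_t=z^\gamma+t^{-\varepsilon}(1-c_0G_t)$ proves (b).

**Step 3: A submartingale below the threshold.** Suppose $a<a^*$. Choose $0<\alpha\le1$ and $\gamma$ such that
$$\alpha<2\omega,\qquad\gamma>\max\{1/2,\,2-2\omega\},\qquad a(1+\gamma/\alpha)<1.\tag{10}$$
This is possible because the infimum of $1+\gamma/\alpha$ under the other constraints is $1/a^*$.

Fix any $R>0$ and work on $U=\{x<R\}$, where $v\asymp z$. Put $A=z\min\{1,(\kappa/z)^{3/2}\}$. Since $\gamma+2\mu\ge\gamma+2\omega-2>0$, Lemma B.2 gives $\Lambda\ge1$ such that $\mathcal Lz^\gamma\ge cAz^\gamma$ for $z\ge\Lambda\kappa$.

For a large constant $m$, define $f_t$ by $f_t(-\infty)=0$ and
$$f_t'(x)=z^\gamma\min\{1,\ z/(8\Lambda\kappa_t)\}^m.$$
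It is nondecreasing in $t$ and at most $z^\gamma/\gamma$. We claim that
$$\mathcal Lf_t\ge cAf_t'\qquad\text{on }U.\tag{11}$$
Since $(\log f_t')'\ge\gamma$, we have $f_t(x+y)-f_t(x)\ge f_t'(x)(e^{\gamma y}-1)/\gamma$ for all $y$. This proves (11) for $z\ge\Lambda\kappa$.

For $z\le\Lambda\kappa$, inequality (3) keeps accepted steps below $8\Lambda\kappa$, where $f_t$ is a multiple of $e^{(\gamma+m)x}$. The acceptance interval contains a fixed interval $[0,c]$, on which $\rho\ge c'v$. The total mass of $\rho$ is $O(v)$. For large $m$, the positive steps therefore dominate, and (11) follows.

**Step 4: Convergence below the threshold.** Set $V_t=(tz)^{-\alpha}-f_t$. A Gaussian step $y$ with variance $s_k^2$ satisfies
$$\mathbb Ee^{-\alpha y}=e^{s_k^2\alpha(\alpha-2\omega)/2}<1.$$
Since $\mathsf K(x,y)\le v(x)y^2e^{|y|}$, the acceptance interval exhausts $\mathbb R$ as $z/\kappa\to0$. Hence there is $\delta_1>0$ such that $\mathcal Lz^{-\alpha}\le-cz^{1-\alpha}$ for $z\le\delta_1\kappa$. In this range, (11) and $0<\alpha\le1$ bound the drift of $V_t$ by
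$$-\frac ct\big[(tz)^{-\alpha}+(tz)^{1-\alpha}\big]\le-\frac ct.$$

For $z\ge\delta_1\kappa$ we have $f_t'\ge cz^\gamma$. Lemma B.2 and (4) give $\mathcal Lz^{-\alpha}\le CAz^{-\alpha}$, and (10) gives $(tz)^{-\alpha}=o(z^\gamma)$. The drift of $V_t$ is thus at most
$$-cAz^\gamma\le-c'\kappa_t^{1+\gamma}\le-c'/t,$$
using $\gamma>1/2$ and $a(1+\gamma)<1$.

By (E), and because $R$ was arbitrary, $\limsup_tx_t=\infty$ almost surely. By (7), $\min\{1,z_t^{-2\omega}\}$ is a bounded supermartingale, so it converges. Its limit must be $0$. Hence $q_t\to1$ almost surely, which proves (a). ∎
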